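# A Short Proof of the Quadratic Convergence of Newton's Method for the Nearest Correlation Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi and Sun proved that Newton's method for the dual of the nearest correlation matrix problem converges quadratically near the solution, although the dual function need not be twice differentiable there. Their proof combines the strong semismoothness of the semidefinite projection with a block analysis of limiting Jacobians. We replace both by two global inequalities, proved directly from the spectral theorem. One bounds every generalized Jacobian from below by an explicit diagonal matrix, and the other bounds the linearization error with an explicit constant. Neither strict complementarity nor spectral perturbation theory is needed. The same inequalities show that the inexact method with a line search converges quadratically from any starting point, provided that its fallback matrices and their inverses are bounded and the Armijo constant is below $1/2$. Examples show that the last condition cannot be dropped.

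**AMS subject classifications.** 49M15, 65K05, 90C25

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with the Frobenius norm $\|\cdot\|$. Fix $G\in\mathcal S^n$ and a vector $b\in\mathbb R^n$ with positive entries, and consider

$$\min\ \tfrac12\|G-X\|^2\quad\text{s.t.}\quad \mathrm{diag}[X]=b,\quad X\succeq0. \tag{1}$$

When $b$ is the vector $e$ of ones, this is Higham's nearest correlation matrix problem [13]. Write $X_+=\Pi(X)$ for the projection of $X$ onto the positive semidefinite cone, and put

$$C(y):=G+\mathrm{Diag}[y],\qquad F(y):=\mathrm{diag}[C(y)_+],\qquad \theta(y):=\tfrac12\|C(y)_+\|^2-b^Ty .$$

The dual approach, as in Malick [18], minimizes $\theta$ by solving

$$g(y):=\nabla\theta(y)=F(y)-b=0. \tag{2}$$

The map $F$ is Lipschitz but not smooth, so Newton's method uses Clarke's generalized Jacobian:

$$y^{k+1}=y^k-V_k^{-1}g(y^k),\qquad V_k\in\partial F(y^k). \tag{3}$$

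H. Qi and D. Sun [21] showed that (2) has a unique solution $y^*$, that all matrices in $\partial F(y^*)$ are positive definite, and that (3) converges quadratically from every point near $y^*$. They then extended the rate to an inexact method with a line search [21, Thm. 5.2]. Borsdorf and Higham [4] later refined that algorithm.

The proof in [21] has three substantial ingredients. The first is the strong semismoothness of $\Pi$, quoted from D. Sun and J. Sun [23] and from Chen, Qi and Tseng [6]. It allows the Newton theory of Kummer [16] and of L. Qi and J. Sun [22] to be applied. The second is a block description of the limiting Jacobians at $y^*$, indexed by the positive, zero and negative eigenvalues of $C(y^*)$. The third is a theorem on the acceptance of unit steps, quoted from Facchinei [10] and Pang and Qi [20].

Later work has put the first two ingredients in a wider setting. Nonsingularity has been related to constraint nondegeneracy [5, 14], and strong semismoothness has been extended to spectral operators [9]. The semismoothness proofs in [6, 9, 23] rest on perturbation theory for eigenvectors or invariant subspaces. Tameness gives semismoothness without such theory [3], but does not give the order two needed here. The refined error bound of Kang, Jiang and Yang [15] concerns a nonsingular base point, whereas $C(y^*)$ may be singular.

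We prove instead that, for **all** $y\in\mathbb R^n$ and **all** $V\in\partial F(y)$,

$$\|C(y)\|_2\,V\ \succeq\ \mathrm{Diag}[F(y)], \tag{4}$$

$$\|g(y)-V(y-y^*)\|\ \le\ L\,\|y-y^*\|^2. \tag{5}$$

Here $\|\cdot\|_2$ is the spectral norm, $L:=4/\delta$, and $\delta$ is the smallest modulus of a nonzero eigenvalue of $C(y^*)$. Since $F(y^*)=b>0$, local quadratic convergence follows at once.

Both inequalities survive limits and convex combinations. They therefore need checking only where $F$ is differentiable, and the generalized Jacobian never has to be described. At such points (4) is a one-line computation, and (5) is a scalar inequality followed by the Cauchy–Schwarz inequality. Integrating (5) along a segment then yields the unit step. None of the three ingredients above is assumed. We have not found (4), or this proof of (5), in the literature; the older ideas that enter are credited where they are used.

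One parameter range in the preprint version of [21] needs correction. Its line search has Armijo constant $2\sigma$ with $\sigma\in(0,1/2)$, where the factor $2$ is presumably a misprint. We prove convergence on that whole range, and the quadratic rate for $2\sigma<1/2$. For every $2\sigma\ge1/2$ we show that the rate can be merely linear.

Section 2 collects standard facts. Section 3 proves (4), (5) and the local theorem. Section 4 treats variants of (1), Section 5 treats the globalized method, and Section 6 concludes.

We write $\langle X,Y\rangle=\mathrm{tr}(XY)$, $|X|=(X^2)^{1/2}$, $t_+=\max\{t,0\}$ and $b_{\min}=\min_i b_i$. Vectors carry the Euclidean norm. Scalar functions act on symmetric matrices through their eigenvalues.

## 2 Preliminaries

We use the following classical facts about the projection. It is given by $X_+=\frac12(X+|X|)$ [12]. It is nonexpansive, and it is the gradient of the convex function $\frac12\|X_+\|^2$ [19]. Hence $\theta$ is convex, its gradient $g$ is $1$-Lipschitz, and

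$$\theta(y+d)\le\theta(y)+g(y)^Td+\tfrac12\|d\|^2. \tag{6}$$

The generalized Jacobian $\partial F(y)$ is the convex hull of all limits of $F'(z)$ as $z\to y$ through points of differentiability [7]. It is nonempty, and its elements satisfy $\|V\|_2\le1$.

The next two lemmas are known. We include their proofs for completeness.

**Lemma 2.1** *The sublevel sets of $\theta$ are bounded, so (2) has a solution $y^*$. For any such solution, $C(y^*)_+$ solves (1).*

**Proof.** With $C=C(y)$ and $D=\mathrm{Diag}[b]\succ0$,

$$\theta(y)=\tfrac12\|C_+-D\|^2+\langle D,\,C_+-C\rangle+\text{const}.$$

Since $C_+-C\succeq0$, an upper bound on $\theta(y)$ bounds both $C_+$ and $C_+-C$, and hence $y$. Finally, $C(y^*)_+$ is feasible for (1), and on the feasible set $\|X-G\|^2$ and $\|X-C(y^*)\|^2$ differ by a constant. □

The following derivative formula goes back to Löwner [17]; see also [23]. The test in the direction $e$ is taken from [21, Lemma 3.4].

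**Lemma 2.2** *Let $X\in\mathcal S^n$ be nonsingular, with orthonormal eigenvectors $p_1,\dots,p_n$ and eigenvalues $\lambda_1,\dots,\lambda_n$. Then $\Pi$ is differentiable at $X$, and for $H\in\mathcal S^n$,*

$$p_i^T\big(\Pi'(X)H\big)p_j=\omega_{ij}\,p_i^THp_j,\qquad \omega_{ij}:=\frac{(\lambda_i)_++(\lambda_j)_+}{|\lambda_i|+|\lambda_j|}\in[0,1]. \tag{7}$$

*Moreover, $F$ is differentiable at $y$ if and only if $C(y)$ is nonsingular.*

**Proof.** The square root is smooth on positive definite matrices, so $|X|$ is smooth near a nonsingular $X$. Let $Z$ be its derivative in the direction $H$. Differentiating $|X|^2=X^2$ gives $|X|Z+Z|X|=XH+HX$, that is,

$$(|\lambda_i|+|\lambda_j|)\,p_i^TZp_j=(\lambda_i+\lambda_j)\,p_i^THp_j .$$

Since $\Pi'(X)H=\frac12(H+Z)$, this is (7). By the chain rule, $F$ is differentiable wherever $C(y)$ is nonsingular. If $C(y)$ is singular, then $e^TF(y+te)=\sum_i(\lambda_i(C(y))+t)_+$ is not differentiable at $t=0$. □

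Formula (7) shows that $\Pi'(X)$ is self-adjoint and that $\Pi'(X)X=X_+$. The latter identity holds for projections onto general closed convex cones [2, Thm. 2.1].

## 3 Newton's method

We first prove matrix versions of (4) and (5), keeping the notation of Lemma 2.2. The starting point of the first lemma, writing the quadratic form as a weighted sum of squares, is the same as in [21, Prop. 3.6].

**Lemma 3.1** *If $X,H\in\mathcal S^n$ and $X$ is nonsingular, then $\|X\|_2\,\langle H,\Pi'(X)H\rangle\ge\langle X_+,H^2\rangle$.*

**Proof.** The denominator in (7) is at most $2\|X\|_2$, so

$$\|X\|_2\sum_{i,j}\omega_{ij}(p_i^THp_j)^2\ \ge\ \sum_{i,j}\frac{(\lambda_i)_++(\lambda_j)_+}{2}(p_i^THp_j)^2=\sum_i(\lambda_i)_+\|Hp_i\|^2=\langle X_+,H^2\rangle.\quad\square$$

The second lemma is a global, explicit form of the strong semismoothness estimate of [23]. Identity (10) below is a scalar counterpart of the relation $|X|^2=X^2$ exploited there. Expanding the eigenvectors of one matrix in those of another is a classical device; see [1, 8].

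**Lemma 3.2** *Let $X,Y\in\mathcal S^n$ with $X$ nonsingular. Suppose that every nonzero eigenvalue of $Y$ has modulus at least $\delta>0$. Then*

$$\|Y_+-X_+-\Pi'(X)(Y-X)\|\le\frac4\delta\,\|Y-X\|^2 .$$

**Proof.** Since $\Pi'(X)X=X_+$, the matrix on the left is $R:=Y_+-\Pi'(X)Y$. Fix $i,j$ and put $s:=|\lambda_i|+|\lambda_j|$. By (7) and orthogonality,

$$p_i^TRp_j=p_i^T\phi(Y)p_j,\qquad \phi(t):=t_+-\omega_{ij}t-c, \tag{8}$$

where the constant $c$ is arbitrary if $i\ne j$, and $c=0$ if $i=j$. We choose $c$ so that

$$|\phi(t)|\le\frac4\delta\,|t-\lambda_i|\,|t-\lambda_j|\qquad\text{for every eigenvalue } t \text{ of } Y. \tag{9}$$

If $s\le\delta/2$, take $c=0$. Then $\phi(0)=0$. For $|t|\ge\delta$ we have $|\phi(t)|\le|t|\le t^2/\delta$, while $|t-\lambda_i|$ and $|t-\lambda_j|$ are both at least $|t|/2$. This gives (9).

If $s>\delta/2$, take $c=(|\lambda_i\lambda_j|-\lambda_i\lambda_j)/(2s)$, which vanishes when $i=j$. Then

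$$\begin{aligned}2s\,\phi(t)&=s|t|-(\lambda_i+\lambda_j)t+\lambda_i\lambda_j-|\lambda_i\lambda_j|\\&=(t-\lambda_i)(t-\lambda_j)-(|t|-|\lambda_i|)(|t|-|\lambda_j|).\end{aligned} \tag{10}$$

The second product is no larger in modulus than the first. So $|\phi(t)|\le|t-\lambda_i||t-\lambda_j|/s$, and (9) holds again.

Now let $q_k$ be orthonormal eigenvectors of $Y$ with eigenvalues $\mu_k$, and put $H:=Y-X$. Then $q_k^THp_i=(\mu_k-\lambda_i)\,q_k^Tp_i$. By (8), (9) and the Cauchy–Schwarz inequality,

$$|p_i^TRp_j|\le\sum_k|\phi(\mu_k)|\,|q_k^Tp_i|\,|q_k^Tp_j|\le\frac4\delta\sum_k|q_k^THp_i|\,|q_k^THp_j|\le\frac4\delta\,\|Hp_i\|\,\|Hp_j\| .$$

Square, sum over $i,j$, and use $\sum_i\|Hp_i\|^2=\|H\|^2$. □

From now on fix a solution $y^*$ of (2). Since $F(y^*)=b\neq0$, the matrix $C(y^*)$ is nonzero. Thus $\delta$ and $L$ are well defined, and so is

$$m:=\frac{b_{\min}}{2\|C(y^*)\|_2}>0 .$$

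**Proposition 3.3** *For every $y\in\mathbb R^n$, every $V\in\partial F(y)$ is symmetric and satisfies (4) and (5).*

**Proof.** Suppose first that $V=F'(y)$. Then $X:=C(y)$ is nonsingular by Lemma 2.2, and $Vh=\mathrm{diag}\big[\Pi'(X)\mathrm{Diag}[h]\big]$. In particular $V$ is symmetric. Lemma 3.1 with $H=\mathrm{Diag}[h]$ reads

$$\|C(y)\|_2\,h^TVh\ge\sum_iF_i(y)h_i^2,$$

which is (4). Lemma 3.2 with $Y=C(y^*)$ gives (5) on taking diagonals, because $\|Y-X\|=\|y-y^*\|$.

Symmetry, (4) and (5) are closed conditions on the pair $(y,V)$, and they are convex conditions on $V$ for fixed $y$. They therefore hold for all $V\in\partial F(y)$. □

What remains is the usual Newton estimate, as in [16, 22].

**Theorem 3.4** *Let $G\in\mathcal S^n$ and $b>0$. Then $y^*$ is the only solution of (2), and every $V\in\partial F(y^*)$ satisfies $V\succeq2mI$. If $y^0$ is sufficiently close to $y^*$, then for any choice of $V_k\in\partial F(y^k)$ the iteration (3) is well defined, converges to $y^*$, and satisfies*

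$$\|y^{k+1}-y^*\|\le\frac Lm\,\|y^k-y^*\|^2 .$$

**Proof.** At $y=y^*$, inequality (4) gives $V\succeq2mI$. By (4) and the continuity of $F$ and $C$, there is $r\in(0,\,m/(2L)]$ such that $V\succeq mI$ whenever $\|y-y^*\|\le r$ and $V\in\partial F(y)$. For such $y,V$ and any $d\in\mathbb R^n$, inequality (5) gives

$$m\|y+d-y^*\|\le\|V(y+d-y^*)\|\le L\|y-y^*\|^2+\|g(y)+Vd\| . \tag{11}$$

For the Newton step the last term vanishes. This proves the stated estimate, and shows that each step at least halves the distance to $y^*$.

Another solution within distance $r$ of $y^*$ would be left fixed by (3), which is therefore impossible. The solution set is convex, being the set of minimizers of $\theta$, so it equals $\{y^*\}$. □

## 4 Extensions

### 4.1 The $W$-weighted version

Let $W\succ0$ and $S:=W^{-1/2}$, and replace the objective in (1) by $\frac12\|W^{1/2}(G-X)W^{1/2}\|^2$. In the variable $W^{1/2}XW^{1/2}$, the dual equation is (2) with

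$$C(y)=W^{1/2}GW^{1/2}+S\,\mathrm{Diag}[y]\,S,\qquad F(y)=\mathrm{diag}[S\,C(y)_+S].$$

Theorem 3.4 holds for this equation with $m/\|W\|_2$ in place of $m$ and $\|W^{-1}\|_2^3L$ in place of $L$.

Indeed, a solution exists by the proof of Lemma 2.1 with $D=W^{1/2}\mathrm{Diag}[b]W^{1/2}$. Suppose that $X=C(y)$ is nonsingular. For $\Delta=\mathrm{Diag}[h]$ and $H=S\Delta S$,

$$\langle X_+,H^2\rangle=\langle W^{-1},\,\Delta SX_+S\Delta\rangle\ge\|W\|_2^{-1}\sum_iF_i(y)h_i^2 .$$

Also, the map $h\mapsto H$ and its adjoint have norm at most $\|W^{-1}\|_2$. Lemmas 3.1 and 3.2 thus give (4) and (5) for $V=F'(y)$, with the right sides multiplied by $\|W\|_2^{-1}$ and $\|W^{-1}\|_2^3$ respectively.

To pass to $\partial F(y)$ we use, in this subsection only, a theorem of Warga [24]: the generalized Jacobian of a locally Lipschitz map is unchanged if the points $z$ in its definition must avoid a given null set. Here that set is the zero set of the nonzero polynomial $\det C(z)$. The rest of the proof is unchanged.

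### 4.2 Lower bounds and the nonsymmetric case

Two further variants from [21] are instances of (1). The constraint $X\succeq\alpha I$, with $0<\alpha<b_{\min}$, leads to (1) for $X-\alpha I$, with data $G-\alpha I$ and $b-\alpha e$. If $G$ and $X$ need not be symmetric and the cone constraint is $X+X^T\succeq0$, then the skew part of $X$ is free and equals that of $G$ at the optimum. The symmetric part solves (1) with data $\frac12(G+G^T)$ and $b$.

## 5 The globalized method

We return to problem (1). The following is Algorithm 5.1 of [21], with $\kappa$ denoting the Armijo constant written there as $2\sigma$. Arithmetic is exact. In particular, the conjugate gradient (CG) method solves a positive definite system in at most $n$ steps [11].

**Algorithm 5.1**

**Step 0.** Choose $y^0\in\mathbb R^n$ and $\eta,\rho,\kappa\in(0,1)$. Set $k=0$.

**Step 1.** Put $g^k:=g(y^k)$, and stop if $g^k=0$. Put $\eta_k:=\min\{\eta,\|g^k\|\}$ and choose $V_k\in\partial F(y^k)$. Run CG on $V_kd=-g^k$ to obtain $d^k$ with

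$$\|g^k+V_kd^k\|\le\eta_k\|g^k\| . \tag{12}$$

Keep this direction if

$$-(g^k)^Td^k\ge\eta_k\|d^k\|^2 . \tag{13}$$

If CG cannot attain (12), or if (13) fails, take $d^k:=-B_k^{-1}g^k$ for some symmetric $B_k\succ0$.

**Step 2.** Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$\theta(y^k+td^k)-\theta(y^k)\le\kappa\,t\,(g^k)^Td^k . \tag{14}$$

Set $y^{k+1}:=y^k+t_kd^k$, increase $k$ by one, and return to Step 1.

To show that unit steps are accepted, we need only the accuracy of the trapezoidal rule on segments ending at $y^*$. It plays the role of the second-order expansions in [10, 20].

**Lemma 5.2** *For all $y\in\mathbb R^n$,*

$$\big|\theta(y)-\theta(y^*)-\tfrac12g(y)^T(y-y^*)\big|\le\tfrac L6\|y-y^*\|^3 .$$

**Proof.** The points with $C(y)$ nonsingular are dense, so by continuity we may assume that $y$ is one of them. Put $h:=y-y^*$, $y_t:=y^*+th$ and $\psi(t):=\theta(y_t)-\frac t2g(y_t)^Th$. The function $\psi$ is Lipschitz on $[0,1]$. The polynomial $\det C(y_t)$ is nonzero at $t=1$, so it has finitely many roots. Away from them, (5) gives

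$$|\psi'(t)|=\tfrac12\big|h^T\big(g(y_t)-F'(y_t)\,th\big)\big|\le\tfrac L2t^2\|h\|^3 .$$

Integrate over $[0,1]$. □

**Theorem 5.3** *Let $G\in\mathcal S^n$ and $b>0$, and suppose that $\|B_k\|_2$ and $\|B_k^{-1}\|_2$ are bounded by a constant $\beta$. From any $y^0$, Algorithm 5.1 either stops at $y^*$ or generates a sequence converging to $y^*$. In the latter case, if $\kappa<1/2$, then for all large $k$,*

$$t_k=1\qquad\text{and}\qquad\|y^{k+1}-y^*\|\le\frac{L+1}{m}\,\|y^k-y^*\|^2 .$$

**Proof.** *Convergence.* This is the standard Armijo argument. Since $\|V_k\|_2\le1$, condition (12) implies $\|d^k\|\ge(1-\eta)\|g^k\|$. With $a_k:=\min\{\eta_k,\,1-\eta,\,1/\beta\}$, both kinds of direction therefore satisfy

$$-(g^k)^Td^k\ge a_k\|d^k\|^2,\qquad\|d^k\|\ge a_k\|g^k\| .$$

By (6), the test (14) holds for $0<t\le(1-\kappa)a_k$. Hence $t_k\ge\rho(1-\kappa)a_k$, and

$$\theta(y^k)-\theta(y^{k+1})\ge\rho\kappa(1-\kappa)\,a_k^4\|g^k\|^2 .$$

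As $\theta$ is bounded below, the right side tends to zero, which forces $g^k\to0$. The iterates are bounded by Lemma 2.1, and $y^*$ is the only zero of $g$. So $y^k\to y^*$.

*The direction.* For large $k$ we have $V_k\succeq mI$, so CG attains (12). Since $\eta_k\to0$, the resulting direction eventually satisfies

$$-(g^k)^Td^k\ge m\|d^k\|^2-\eta_k\|g^k\|\,\|d^k\|\ge\Big(m-\frac{\eta_k}{1-\eta}\Big)\|d^k\|^2\ge\frac m2\|d^k\|^2, \tag{15}$$

and so passes (13). Put $\varepsilon_k:=\|y^k-y^*\|$. The residual in (12) is at most $\|g^k\|^2\le\varepsilon_k^2$. Thus (11) gives

$$\|y^k+d^k-y^*\|\le\frac{L+1}m\,\varepsilon_k^2 . \tag{16}$$

*The step length.* By (6) at $y^*$ and (16), $\theta(y^k+d^k)-\theta(y^*)=O(\varepsilon_k^4)$. By Lemma 5.2 and (16), $\theta(y^*)-\theta(y^k)=\frac12(g^k)^Td^k+O(\varepsilon_k^3)$. For $\kappa<1/2$, adding these and using (15) yields

$$\theta(y^k+d^k)-\theta(y^k)-\kappa(g^k)^Td^k\le-\big(\tfrac12-\kappa\big)\frac m2\|d^k\|^2+O(\varepsilon_k^3).$$

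The right side is eventually negative, because $\|d^k\|/\varepsilon_k\to1$ by (16). Hence $t_k=1$, and (16) is the asserted estimate. □

The next two examples show that $\kappa<1/2$ is exactly the range in which the quadratic rate holds for all data.

**Example 5.4** ($\kappa>1/2$). Let $n=1$ and $G=b=1$, so that $\theta(y)=\frac12+\frac12y^2$ for $y>-1$. From $y^k>0$ the direction is $d^k=-y^k$, and (14) holds exactly when $t\le2(1-\kappa)<1$. The step length is a constant less than one, and the convergence is only linear.

**Example 5.5** ($\kappa=1/2$). Let $n=2$, $b=e$ and $G=\begin{pmatrix}0&2\\2&0\end{pmatrix}$, so that $y^*=0$. For $y=(u+v,\,u-v)^T$ near $0$, the function $\theta$ is smooth and

$$\theta(y)=\tfrac12\big(u+\sqrt{4+v^2}\big)^2-2u=2+\tfrac12(u^2+v^2)+\tfrac14uv^2+O(\|y\|^4).$$

Start CG at zero, so that its iterates satisfy $g^Td=-d^TVd$. As in (15) and (16), near $0$ the CG direction is kept and $d=-y+O(\|y\|^2)$. Taylor expansion at $y$ gives, for $0<t\le1$,

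$$\theta(y+td)-\theta(y)-\tfrac t2\,g^Td=-\tfrac12t(1-t)\,d^TVd-\tfrac14t^3uv^2+O(\|y\|^4).$$

So, near $0$ in the cone $\{u<0,\ \frac12|u|\le|v|\le2|u|\}$, the step $t=1$ is rejected and $t=\rho$ is accepted. There $y^{k+1}=(1-\rho)y^k+O(\|y^k\|^2)$, and $z^k:=(1-\rho)^{-k}y^k$ satisfies

$$\|z^{k+1}-z^k\|=O\big((1-\rho)^k\|z^k\|^2\big).$$

Start from $u=v=-\epsilon$ with $\epsilon>0$ small. By induction, $z^k=y^0+O(\epsilon^2)$ uniformly in $k$, and the iterates stay in the cone. They converge only linearly.

## 6 Conclusion

The quadratic convergence theorem of Qi and Sun follows from two elementary estimates for the derivative of the semidefinite projection at nonsingular matrices. Bounding the denominator in (7) gives positive definiteness, and the scalar inequality (9) gives the quadratic remainder. Neither estimate deteriorates as the point of differentiation approaches a singular matrix, so singular points need no separate analysis. The argument covers every $G$, every $b>0$ and every choice of generalized Jacobian, and it makes the constant in the quadratic rate explicit. We have not revisited two side results of [21], namely the strong semismoothness of the solution map and the covariance calibration problem with general constraints.

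## References

[1] H. Araki and S. Yamagami, *An inequality for Hilbert–Schmidt norm*, Comm. Math. Phys. 81 (1981), pp. 89–96.

[2] N.F. Armijo, Y. Bello-Cruz, and G. Haeser, *A semi-smooth Newton method for general projection equations applied to the nearest correlation matrix problem*, arXiv:2401.04657.

[3] J. Bolte, A. Daniilidis, and A. Lewis, *Tame functions are semismooth*, Math. Program. 117 (2009), pp. 5–19.

[4] R. Borsdorf and N.J. Higham, *A preconditioned Newton algorithm for the nearest correlation matrix*, IMA J. Numer. Anal. 30 (2010), pp. 94–107.

[5] Z.X. Chan and D. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM J. Optim. 19 (2008), pp. 370–396.

[6] X. Chen, H.-D. Qi, and P. Tseng, *Analysis of nonsmooth symmetric-matrix-valued functions with applications to semidefinite complementarity problems*, SIAM J. Optim. 13 (2003), pp. 960–985.

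[7] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[8] C. Davis and W.M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. 7 (1970), pp. 1–46.

[9] C. Ding, D. Sun, J. Sun, and K.-C. Toh, *Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian*, arXiv:1810.09856.

[10] F. Facchinei, *Minimization of SC¹ functions and the Maratos effect*, Oper. Res. Lett. 17 (1995), pp. 131–137.

[11] M.R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Stand. 49 (1952), pp. 409–436.

[12] N.J. Higham, *Computing a nearest symmetric positive semidefinite matrix*, Linear Algebra Appl. 103 (1988), pp. 103–118.

[13] N.J. Higham, *Computing the nearest correlation matrix – a problem from finance*, IMA J. Numer. Anal. 22 (2002), pp. 329–343.

[14] H. Im, W.L. Jung, D. Torregrosa-Belén, and H. Wolkowicz, *Projection, degeneracy, and singularity degree for spectrahedra*, arXiv:2407.06408.

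[15] S. Kang, X. Jiang, and H. Yang, *Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity*, Math. Program. (2026), arXiv:2503.20142.

[16] B. Kummer, *Newton's method for nondifferentiable functions*, in Advances in Mathematical Optimization, Akademie-Verlag, Berlin, 1988, pp. 114–125.

[17] K. Löwner, *Über monotone Matrixfunktionen*, Math. Z. 38 (1934), pp. 177–216.

[18] J. Malick, *A dual approach to semidefinite least-squares problems*, SIAM J. Matrix Anal. Appl. 26 (2004), pp. 272–284.

[19] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France 93 (1965), pp. 273–299.

[20] J.S. Pang and L. Qi, *A globally convergent Newton method for convex SC¹ minimization problems*, J. Optim. Theory Appl. 85 (1995), pp. 633–648.

[21] H. Qi and D. Sun, *Quadratic convergence and numerical experiments of Newton's method for computing the nearest correlation matrix*, preprint, February 16, 2005. Published as *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM J. Matrix Anal. Appl. 28 (2006), pp. 360–385. Our citations refer to the preprint.

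[22] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program. 58 (1993), pp. 353–367.

[23] D. Sun and J. Sun, *Semismooth matrix-valued functions*, Math. Oper. Res. 27 (2002), pp. 150–169.

[24] J. Warga, *Fat homeomorphisms and unbounded derivate containers*, J. Math. Anal. Appl. 81 (1981), pp. 545–560.
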